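# On the Limits of Counterfactually Fair Posterior Sampling When One Group Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior draw of the exogenous variable is a standard counterfactually fair representation. In a Gaussian Causal Model (GCM), it is known to be compatible with statistical parity and individual fairness. We determine how far from a GCM it can stay counterfactually fair. We assume a Gaussian exogenous variable independent of the sensitive attribute, and one group whose features are linear Gaussian of full rank. The other groups are arbitrary. The representation is recomputed from counterfactual features whose noise is redrawn.

In this setting, exact counterfactual fairness is equivalent to statistical parity of two draws, and it forces every group to follow the same GCM up to a sufficient statistic. Our main result is the sharp approximate version. If fairness is violated by at most $\varepsilon$ in total variation, then in every direction the posterior is within $O(1/\log\log(1/\varepsilon))$ of the GCM posterior family in expected Kolmogorov distance. We construct models that attain this rate. In these models the violation of the posterior draw is doubly exponentially small, while that of the posterior mean is at least inverse polynomial.

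## 1 Introduction

Predictors used in admissions, lending and hiring are often expected to meet several fairness requirements at once. *Statistical parity* (SP) asks that the output be independent of the sensitive attribute. *Individual fairness* (IF) asks that it be a Lipschitz function of the input (Dwork et al., 2012). *Counterfactual fairness* (CF) asks that its distribution for an individual be unchanged by an intervention on the sensitive attribute (Kusner et al., 2017).

The relation between CF and SP has been debated. Rosenblatt & Witter (2023) argued that the two are essentially the same, and Silva (2024) disputed this. Fawkes & Evans (2023) showed that observable independences generally cannot certify counterfactual invariance.

The paper *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness*, cited below as [S], examines two concrete representations. One is a posterior draw $H$ of the exogenous variable (Zuo et al., 2023), and the other is the posterior mean $r$. Under regularity conditions, Theorems 1–3 of [S] show that both satisfy IF and SP in a Gaussian Causal Model (GCM), where groups differ only by a shift of the features.

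In this work, we ask whether the shift assumption can be weakened. We keep the Gaussian prior and one linear Gaussian group, and allow arbitrary structural equations for the other groups. We evaluate CF by redrawing the features under the intervention and recomputing the representation. We prove the following.

1. $H$ is exactly CF if and only if two posterior draws satisfy SP. This happens only if all groups follow one GCM, up to a sufficient statistic (Theorem 1).
2. If a group's posteriors are at distance $\delta$ from those of the GCM, then $H$ violates CF by at least $\exp(-\exp(C/\delta))$, where $C$ is an absolute constant (Theorem 2).
3. This bound is sharp up to the constant. For every small $\delta$, there is a group at distance at least $\delta$ whose violation is at most $\exp(-\exp(c/\delta))$ (Theorem 3).
4. If $H$ and $r$ are both approximately CF, the rate becomes polynomial (Theorem 4).

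Theorem 1 is a short consequence of classical theorems of Hardy (1933) and Cramér (1936). The main contribution is Theorems 2 and 3. They give the sharp stability rate of Cramér's theorem for the difference of two *conditionally* independent copies. For independent variables, the classical rate is $(\log(1/\varepsilon))^{-1/2}$ (Sapogov, 1951; Maloshevskii, 1968). Conditioning costs a second logarithm. We know of no earlier bound in either direction for the conditional problem.

Section 2 gives the definitions, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Definition of the causal model, counterfactual fairness and statistical parity

The sensitive attribute $A$ takes finitely many values, each with positive probability, and one of them is $0$. The exogenous variable is $U\in\mathbb R^d$. As in the GCM of [S], structural equations may be non-deterministic. Given $U=u$ and $A=a$, the features $X$ have a law $P_a(\cdot\mid u)$ on a standard Borel space. We write $\pi_a(\cdot\mid x)$ for the posterior of $U$, and $\mathbb E_a$ for expectation given $A=a$.

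The following assumption is in force except in Example 1.

**Assumption 1.** We have $A\perp U$ and $U\sim\mathcal N(\mu_u,\Sigma_u)$ with $\Sigma_u\succ0$. Moreover,
$$P_0(\cdot\mid u)=\mathcal N(Wu+b,\Sigma_x),$$
where $\Sigma_x\succ0$ and $W$ has full column rank. The kernels $P_a$ with $a\ne0$ are arbitrary.

The posteriors of group $0$ are Gaussian with covariance
$$\Sigma=(\Sigma_u^{-1}+W^{\mathrm T}\Sigma_x^{-1}W)^{-1}\prec\Sigma_u .$$
The model is a GCM when every $P_a$ is a translate of $P_0$.

A *representation* $Z$ is a possibly randomized function of $(X,A)$ with values in a Euclidean space. It satisfies SP if $Z\perp A$. Let $K^Z_a(u,\cdot)$ be the law of $Z(X,a)$ when $X\sim P_a(\cdot\mid u)$.

**Definition 1** (Counterfactual fairness). $Z$ is CF if, for all $a,\check a$ and almost every $x$ in group $a$,
$$\int K^Z_a(u,\cdot)\,\pi_a(du\mid x)=\int K^Z_{\check a}(u,\cdot)\,\pi_a(du\mid x).\tag{1}$$
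Its *CF gap* for group $a$ is
$$\varepsilon_Z(a)=\mathbb E\,d_{TV}\big(K^Z_a(U,\cdot),K^Z_0(U,\cdot)\big),$$
where $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

Equation 1 is Definition 1 of [S], evaluated by abduction, action and prediction, with the noise of $X$ redrawn on both sides. Generali Lince et al. (2026) use the same convention. It differs from holding the abducted value fixed inside the representation, which makes $H$ and $r$ fair by construction in every model. Equation 1 concerns what the deployed procedure would output on counterfactual features.

### 2.2 Counterfactually fair representation

Given $(X,A)$, let $U_1,U_2,\dots$ be fresh independent draws from the posterior. The first representation of [S] is $[\bar s(U_1),U_1]$, where the function $\bar s$ is common to all groups. It carries the same information as $U_1$, so we set $H=U_1$. For the second representation we keep the block
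$$r(x,a)=\mathbb E[U\mid X=x,A=a],$$
as [S] does in its GCM experiment.

In every group, $H$ is distributed according to the prior. Hence one draw always satisfies SP. Two draws need not, and Lemma 1 shows that their SP gap is exactly the CF gap of one draw:
$$\varepsilon_H(a)=d_{TV}\big(\mathrm{Law}(U_1,U_2\mid A=a),\ \mathrm{Law}(U_1,U_2\mid A=0)\big).\tag{2}$$

### 2.3 Problem formulation

We compare groups through their posteriors, so that recoding the features has no effect. Let $d_K$ be the Kolmogorov distance, that is, the supremum distance between distribution functions.

**Definition 2** (Distance from the GCM). For a group $a$,
$$\delta(a)=\sup_{v\neq0}\ \mathbb E_a\ \inf_{m\in\mathbb R}\ d_K\big(\mathrm{Law}(v^{\mathrm T}U\mid X,A),\ \mathcal N(m,v^{\mathrm T}\Sigma v)\big).$$

We answer two questions.

1. For which structural equations is $\varepsilon_H(a)=0$?
2. How large can $\delta(a)$ be when $\varepsilon_H(a)\le\varepsilon$?

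## 3 Theoretical Result

### 3.1 Connection between exact CF, SP and GCM

**Theorem 1.** Under Assumption 1, the following are equivalent:

1. $H$ is counterfactually fair.
2. $(U_1,U_2)\perp A$.
3. $U_1-U_2\perp A$.
4. In every group, $\pi_a(\cdot\mid X)=\mathcal N(r(X,a),\Sigma)$ almost surely.

When they hold, $U\perp X\mid(r,A)$, and $(U,r)$ has the same Gaussian law in all groups. Moreover, $(r,U_1,\dots,U_k)$ satisfies both CF and SP for every $k$.

Thus, if $H$ is fair, replacing the features by the sufficient statistic $r$ turns the model into a GCM. Under Assumption 1, the models treated in [S] are essentially all the models in which $H$ is CF. The next example shows that the conclusion about $r$ can fail without the Gaussian assumption.

**Example 1.** Let $U$ be uniform on $\{-1,1\}$. Group $0$ observes $U$ with its sign flipped with probability $1/4$. Group $1$ observes $U$ with probability $1/4$ and observes $0$ otherwise. In both groups $H$ is uniform and $\mathbb E_a[UH]=\mathbb E_a[r^2]=1/4$. Hence $(U,H)$ has the same law in both, and $H$ is CF. However, $|r|=1/2$ exactly when $A=0$, so $r$ reveals the group.

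### 3.2 Approximate CF beyond GCM

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, for every group $a$ and every $0<\varepsilon\le e^{-3}$,
$$\varepsilon_H(a)\le\varepsilon\quad\Longrightarrow\quad\delta(a)\le\frac{C}{\log\log(1/\varepsilon)}.$$

The constant does not depend on the dimension or on the model. Slow as this rate is, it cannot be improved for any choice of the Gaussian group.

**Theorem 3.** Fix any prior and any $P_0$ as in Assumption 1. There are $c,\varepsilon_0>0$, depending only on them, such that for every $0<\varepsilon\le\varepsilon_0$ some structural equation $P_1$ satisfies
$$\varepsilon_H(1)\le\varepsilon\qquad\text{and}\qquad\delta(1)\ge\frac{c}{\log\log(1/\varepsilon)}.$$

The construction gives group $1$ one extra feature bit, which selects between two posterior shapes. The shapes differ at order $1/n$, yet their autocorrelations average exactly to a Gaussian. Theorem 1 prevents both shapes from being nonnegative. We push their negative values out to a distance of $2^{n/2}$, where truncation costs only $\exp(-2^{n-1})$.

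### 3.3 Connection between the two representations

Fairness of the posterior mean alone does not force a GCM.

**Example 2.** Let $d=1$ and $X^0\sim P_0(\cdot\mid U)$. Suppose group $1$ observes both $X^0$ and $|U-r(X^0,0)|$. Its posterior is uniform on two points with midpoint $r(X^0,0)$. Hence $\varepsilon_r(1)=0$, while $\delta(1)\ge1/4$.

Fairness of both representations gives a much faster rate than Theorem 2.

**Theorem 4.** Under Assumption 1, let $s^2=\sup_{v\ne0}v^{\mathrm T}\Sigma_uv/v^{\mathrm T}\Sigma v$ and $0<\eta\le1/2$. If $\varepsilon_H(a)+\varepsilon_r(a)\le\eta^2$, then
$$\delta(a)\le C\eta\log(s/\eta),$$
where $C$ is an absolute constant.

Put $L=\log\log(1/\varepsilon)$ and apply Theorem 4 to the models of Theorem 3. For small $\varepsilon$, they satisfy
$$\varepsilon_H(1)\le\exp(-e^{L}),\qquad\varepsilon_r(1)\ge\frac{c'}{(L\log L)^2},$$
where $c'>0$ depends only on the prior and $P_0$. The replacement of $H$ by $r$, suggested in [S] to remove variance, can therefore turn a doubly exponentially small violation into one that is at least inverse polynomial.

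## 4 Conclusion

With a Gaussian prior and one linear Gaussian group, the recomputed posterior draw is counterfactually fair only in models that reduce to a GCM. A tolerance of $\varepsilon$ admits models at distance of order $1/\log\log(1/\varepsilon)$, and no larger order is possible. By Equation 2, the same holds for statistical parity of two draws. We leave open the corresponding rate for three draws.

**Limitation and Social Impact**

The results are theoretical and assume that the causal model is known. Their reading as statements about CF depends on the convention in Definition 1. Their reading as statements about SP of two draws does not. They concern $H$ and $r$, and do not rule out other fair representations. The models of Theorem 3 are worst cases. They show that a very accurate audit of $H$ can be weak evidence about the fairness of $r$.

## References

[S] *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness.* Manuscript.

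J. R. Anthis and V. Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. arXiv:2310.19691, 2023.

J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808, 2019.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 1936.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

J. Fawkes and R. J. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

M. Generali Lince, S. Gaucher, J.-J. Vie and P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251, 2026.

G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 1933.

P. Jaming, M. Matolcsi and Sz. Gy. Révész. On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* 15, 2009.

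M. Kusner, J. Loftus, C. Russell and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

S. G. Maloshevskii. Sharpness of an estimate of N. A. Sapogov on the stability problem of Cramér's theorem. *Theory Probab. Appl.* 13, 1968.

L. Rosenblatt and R. T. Witter. Counterfactual fairness is basically demographic parity. *AAAI*, 2023.

N. A. Sapogov. The stability problem for a theorem of Cramér. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.

R. Silva. Counterfactual fairness is not demographic parity, and other observations. arXiv:2402.02663, 2024.

Z. Zhou, T. Liu, R. Bai, J. Gao, M. Kocaoglu and D. I. Inouye. Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*, 2024.

Z. Zuo, M. M. Khalili and X. Zhang. Counterfactually fair representation. *NeurIPS*, 2023.

# A Proofs

We write $\hat g(t)=\int e^{itx}g(x)\,dx$. Besides textbook complex analysis, we use three classical results.

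- **Hardy (1933).** If $|g(x)|\le Ce^{-x^2/4}$ almost everywhere and $|\hat g(t)|\le Ce^{-t^2}$ on $\mathbb R$, then $g$ is a constant multiple of $e^{-x^2/4}$.
- **Cramér (1936).** If a sum of two independent real random variables is Gaussian, then each is Gaussian, possibly degenerate.
- **Esseen's inequality** (Feller, 1971, XVI.3). If a law $\nu$ has mean $m$ and characteristic function $\phi$, then for every $T>0$,
$$d_K(\nu,\mathcal N(m,1))\le\frac1\pi\int_{-T}^T\frac{|\phi(t)-e^{imt-t^2/2}|}{|t|}\,dt+\frac4T.\tag{3}$$

The constant $C$ may change from line to line. It is absolute unless stated otherwise.

## A.1 Theorem 1

*Proof.* Statements 1 and 2 are equivalent by Lemma 1, and 2 implies 3.

Assume 3. Work in group $a$, and fix $v$ with $v^{\mathrm T}\Sigma v=1$. Then $D=v^{\mathrm T}(U_1-U_2)$ has the same law as in group $0$, namely $\mathcal N(0,2)$. Put $\psi(t)=\mathbb E_a[e^{itv^{\mathrm T}U}\mid X]$.

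Let $E$ be an event determined by $X$. The measure $\Pr\{D\in\cdot\,,E\}$ is dominated by $\mathcal N(0,2)$, so it has a density with $0\le g_E(x)\le e^{-x^2/4}$. By conditional independence,
$$0\le\hat g_E(t)=\mathbb E_a\big[\mathbf 1_E|\psi(t)|^2\big]\le\mathbb E_a|\psi(t)|^2=e^{-t^2}.$$
Hardy's theorem gives $\hat g_E(t)=\Pr\{E\}e^{-t^2}$. Since $E$ is arbitrary, $|\psi(t)|^2=e^{-t^2}$ almost surely for all rational $t$, and then for all $t$ by continuity.

By Cramér's theorem, the posterior of $v^{\mathrm T}U$ is almost surely Gaussian with variance $1$. Its mean is $v^{\mathrm T}r$. Using a countable dense set of directions and the continuity of characteristic functions, we obtain 4.

Assume 4. The posterior depends on $X$ only through $r$, so $U\perp X\mid(r,A)$. In each group, $U-r\sim\mathcal N(0,\Sigma)$ is independent of $r$. Dividing characteristic functions gives $r\sim\mathcal N(\mu_u,\Sigma_u-\Sigma)$. Given $r$, the variables $U,U_1,\dots,U_k$ are independent with law $\mathcal N(r,\Sigma)$. Thus $(U,r,U_1,\dots,U_k)$ has the same Gaussian law in every group. This gives 2 and, with Lemma 1, the remaining claims. $\square$

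## A.2 Theorem 2

*Proof.* Work in group $a$, and fix $v$ with $v^{\mathrm T}\Sigma v=1$. The variables $Y_i=v^{\mathrm T}U_i$ are i.i.d. given $X$. By Equation 2, $D=Y_1-Y_2$ is within $\varepsilon$ of $\mathcal N(0,2)$ in total variation. These are the only facts we use. Since $\delta(a)\le1$, we may assume that $\varepsilon$ is below an absolute constant. Set
$$B=2\sqrt{\log(1/\varepsilon)},\qquad R=B/32,\qquad\tau=36/\log R .$$
It suffices to bound the expected distance by $C\tau$.

**Step 1: truncation.** Let $\mu$ be the smallest conditional median of $Y_1$ given $X$. Since $\varepsilon=e^{-B^2/4}$, conditional symmetrization gives
$$\Pr\{|Y_1-\mu|>B\}\le2\Pr\{|D|>B\}\le6\varepsilon .$$
Put $V_i=(Y_i-\mu)\mathbf 1\{|Y_i-\mu|\le B\}$. Then $|V_1-V_2|\le2B$, and $V_1-V_2$ is within $13\varepsilon$ of $\mathcal N(0,2)$. Define the random entire functions
$$\phi(z)=\mathbb E[e^{izV_1}\mid X],\qquad P(z)=e^{z^2}\phi(z)\phi(-z).$$
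Let $N\sim\mathcal N(0,2)$. For $|z|\le R$,
$$
\begin{aligned}
|\mathbb EP(z)-1|&\le e^{R^2}\Big(26\varepsilon e^{2BR}+\mathbb E\big[e^{R|N|}\mathbf 1\{|N|>2B\}\big]\Big)\\
&\le e^{R^2}\big(26e^{-3B^2/16}+2e^{2R^2-B^2/2}\big)\le1 .
\end{aligned}
$$
The second inequality uses Cauchy–Schwarz, and the last holds for small $\varepsilon$.

The function $P$ is nonnegative on both axes, and $|P(x+iy)|\le e^{x^2}P(iy)$. Hence, in the disc of radius $R$,
$$\mathbb E|P(x)|\le2,\qquad\mathbb E|P(x+iy)|\le2e^{x^2}.\tag{4}$$

**Step 2: the modulus of $\phi$.** Because $|V_i|\le B$, the map $z\mapsto P(z)$ is entire with values in $L^1$ of the probability space. Therefore $\log(\mathbb E|P(z)|/2)$ is subharmonic. Equation 4 and Lemma 2 give
$$\mathbb E|P(z)|\le2e^{\tau|z|^2}\qquad(|z|\le\sqrt R).\tag{5}$$
Since $P$ is even and $P(0)=1$, the function $(P(z)-1)/z^2$ is entire. On the circle $|z|=\tau^{-1/2}\le\sqrt R$, its $L^1$ norm is at most $(2e+1)\tau\le7\tau$. By the maximum principle,
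$$\mathbb E|P(z)-1|\le7\tau|z|^2\tag{6}$$
for $|z|\le\tau^{-1/2}$. By Equation 4, this bound also holds for all real $z\in[-R,R]$.

We deduce that
$$\log\mathbb E|P(z)|\le7\tau\big(|z|^2+|z|^{5/2}\big)\qquad(|z|\le R).\tag{7}$$
For $|z|\le\tau^{-1/2}$ this follows from Equation 6, and for $\tau^{-1/2}<|z|\le\sqrt R$ from Equation 5. For $\sqrt R<|z|\le R$, Equation 4 bounds the left side by $2|z|^2\le2R^{-1/4}|z|^{5/2}$, and $2R^{-1/4}\le7\tau$.

**Step 3: the zeros of $\phi$.** Let $R_1=R/e$. Let $z_k$ be the zeros of $\phi$ in $|z|<R_1$, and let $n(\rho)$ count its zeros in $|z|\le\rho$, both with multiplicity. Every zero of $\phi$ is a zero of $P$. Jensen's formula and the concavity of the logarithm give
$$n(\rho)\le\log\Big(\frac1{2\pi}\int_0^{2\pi}|P(\rho e^{1+i\theta})|\,d\theta\Big).$$
Take expectations and use concavity again with Equation 7. For $0<\rho\le R_1$, this gives the first of the bounds
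$$\mathbb E\,n(\rho)\le C\tau(\rho^2+\rho^{5/2}),\qquad\mathbb E\sum_{|z_k|>\rho}|z_k|^{-3}\le C\tau(\rho^{-1}+\rho^{-1/2}).\tag{8}$$
The second follows by summing the first over dyadic annuli.

**Step 4: the phase of $\phi$.** Near $0$, write $\log\phi(z)=\sum_{j\ge1}c_jz^j$. Here $c_1=im$ with $m=\mathbb E[V_1\mid X]$, and $c_2$ is real. The Poisson–Jensen formula gives
$$c_j=\frac1{\pi R_1^j}\int_0^{2\pi}e^{-ij\theta}\log|\phi(R_1e^{i\theta})|\,d\theta-\frac1j\sum_k\Big(z_k^{-j}-\frac{\bar z_k^{\,j}}{R_1^{2j}}\Big).$$
On this circle $\log|\phi|\le BR_1$, and its mean is at least $\log|\phi(0)|=0$. So the mean of its absolute value is at most $2BR_1$. It follows that
$$|c_j|\le4BR_1^{1-j}+\sum_k|z_k|^{-j}\qquad(j\ge3).$$

Fix a real $t$ with $0<|t|\le R_1/2$. If $n(2|t|)=0$, the series converges at $t$, and
$$|\operatorname{Im}\log\phi(t)-mt|\le\Xi(t):=2|t|^3\Big(\frac{4B}{R_1^2}+\sum_{|z_k|>2|t|}|z_k|^{-3}\Big).$$
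Also, $|\phi(t)|=e^{-t^2/2}\sqrt{P(t)}$ and $|\sqrt{P(t)}-1|\le|P(t)-1|$. Whether or not $n(2|t|)=0$, we therefore have
$$|\phi(t)-e^{imt-t^2/2}|\le e^{-t^2/2}\big(|P(t)-1|+\Xi(t)+2n(2|t|)\big).$$
Equations 6 and 8, together with $B/R_1^2\le C\tau$, yield
$$\mathbb E|\phi(t)-e^{imt-t^2/2}|\le C\tau(t^2+|t|^3)e^{-t^2/2}.$$

Apply Equation 3 conditionally on $X$ with $T=R_1/2$, and undo the truncation. We get
$$\mathbb E\,d_K\big(\mathrm{Law}(Y_1\mid X),\mathcal N(\mu+m,1)\big)\le C\tau+\frac8{R_1}+6\varepsilon\le C\tau.\qquad\square$$

## A.3 Theorem 3

*Proof.* Let $n$ be a large integer, and put $R=2^{n/2}$ and $\zeta=e^{-R^2/2}$. With $G$ from Lemma 3, define
$$F(z)=\kappa\,G\big(z^2/(48n)\big),$$
where $\kappa\in(0,1/6]$ is an absolute constant fixed below. The function $F$ is entire and even. On $\mathbb R$ it is real, with $|F|\le1/2$.

**Step 1: factoring $1\pm F$.** Fix $j\in\{-1,1\}$. By Lemma 3(2), the function $t\mapsto\log(1+j\kappa G(t^2))$ and its derivative are bounded in absolute value by $C\kappa/(1+|t|)$. By Plancherel and Cauchy–Schwarz, it is the Fourier transform of a function with $L^1$ norm at most $C\kappa$. Rescaling $t$ preserves this norm. Thus
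$$\log(1+jF)=\hat k_j,\qquad\|k_j\|_1\le C\kappa,$$
with $k_j$ real and even.

For $\operatorname{Im}z\ge0$, put $\Lambda_j(z)=\int_0^\infty k_j(x)e^{izx}\,dx$. Then $|\Lambda_j|\le C\kappa$, and $\Lambda_j(t)+\Lambda_j(-t)=\log(1+jF(t))$ for real $t$. Define
$$Q_j(z)=\begin{cases}e^{\Lambda_j(z)},&\operatorname{Im}z\ge0,\\ (1+jF(z))\,e^{-\Lambda_j(-z)},&\operatorname{Im}z\le0.\end{cases}$$
The two formulas are continuous up to $\mathbb R$ and agree there, so $Q_j$ is entire by Morera's theorem. For real $t$,
$$Q_j(-t)=\overline{Q_j(t)},\qquad Q_j(t)Q_j(-t)=1+jF(t).\tag{9}$$
By Lemma 3(1), we can fix $\kappa$, independently of $n$, so that
$$|Q_j(x+iy)-1|\le\tfrac14e^{x^2/4}\qquad(|y|\le R).\tag{10}$$

**Step 2: two almost nonnegative shapes.** Define
$$\xi_j(u)=\frac1{2\pi}\int_{\mathbb R}e^{-itu-t^2/2}Q_j(t)\,dt .$$
This function is real by Equation 9. For $|y|\le R$, Equation 10 allows us to move the contour to $t=x-iy$:
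$$\xi_j(u)=\frac{e^{y^2/2-yu}}{2\pi}\int_{\mathbb R}e^{-x^2/2+ix(y-u)}Q_j(x-iy)\,dx .$$
If $|u|\le R$, take $y=u$. The integral then differs from $\sqrt{2\pi}$ by at most $\sqrt\pi/2$, so $0<\xi_j(u)\le e^{-u^2/2}$. If $|u|>R$, take $y=R\operatorname{sgn}u$, which gives $|\xi_j(u)|\le e^{R^2/2-R|u|}$. Therefore
$$\xi_j>0\text{ on }[-R,R],\qquad\|\xi_j\|_1\le C,\qquad\int_{|u|>R}|\xi_j|\le\zeta.\tag{11}$$

Let $g_j(w)=\int\xi_j(m+w)\xi_j(m)\,dm$. By Equation 9,
$$\hat g_j(t)=e^{-t^2}(1+jF(t)).\tag{12}$$
In particular, $(g_1+g_{-1})/2$ is exactly the density of $\mathcal N(0,2)$.

**Step 3: the causal model.** An invertible affine change of $U$ preserves $\varepsilon_H$ and $\delta$. We may therefore assume that $\mu_u=0$ and that $\Sigma_u$ and $\Sigma$ are diagonal. The two-draw law of group $0$ is then a product over coordinates.

Let group $1$ observe each coordinate $i\ge2$ through independent additive Gaussian noise, with variance chosen to give posterior variance $\Sigma_{ii}$. It remains to construct an independent observation of the first coordinate. So we may take $d=1$.

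Define $\beta>0$ by $\Sigma_u/\Sigma=1+1/(2\beta)$, and rescale $U$ so that $\Sigma=1/(1+\beta)$. From now on, constants may depend on $\beta$. In group $0$, the variables $U_1-U_2$ and $U_1+U_2$ are independent centered Gaussians with variances $2/(1+\beta)$ and $2/\beta$. Hence $(U_1,U_2)$ has density proportional to
$$e^{-(u_1-u_2)^2/4}\,e^{-\beta(u_1^2+u_2^2)/2}.\tag{13}$$

On $\{-1,1\}\times\mathbb R^3$, consider the signed density
$$p(j,m,u_1,u_2)=c_\beta\prod_{i=1}^2\xi_j(u_i-m)\,e^{-\beta u_i^2/2}.$$
By Step 2, there is a normalizing constant $c_\beta>0$, independent of $n$, for which its $(u_1,u_2)$ marginal is exactly the law in Equation 13.

Restrict $p$ to the set where $|u_1-m|\le R$ and $|u_2-m|\le R$, and normalize. By Equation 11, the result is a probability density within $C\zeta$ of $p$ in $L^1$. To see this, bound $e^{-\beta u_2^2/2}$ by $1$ and integrate in the variables $u_1$, $u_1-m$ and $u_2-m$.

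Let $(J,M,\tilde U_1,\tilde U_2)$ have this probability density, and set $X=(J,M)$. Then $\tilde U_1,\tilde U_2$ are i.i.d. given $X$, and their marginal law is within $C\zeta$ of the prior. A maximal coupling provides a Markov kernel that carries this marginal exactly to the prior and changes its input with probability at most $C\zeta$. Apply it independently to $\tilde U_1$ and $\tilde U_2$, obtaining $U_1$ and $U_2$.

Define $P_1(\cdot\mid u)$ to be the conditional law of $X$ given $U_1=u$. In the resulting model, $U_1$ and $U_2$ are two independent posterior draws. The law of $(J,M,U_1,U_2)$ is within $C\zeta$ of $p$ in variation norm. Equation 2 gives
$$\varepsilon_H(1)\le C\zeta=C\exp(-2^{n-1}).\tag{14}$$

**Step 4: the distance from the GCM.** Let $D=U_1-U_2$ and $h(w)=e^{-w^2/4}$. The mean of $h$ under $\mathcal N(0,2\Sigma)$ is $h_0=\sqrt{(1+\beta)/(2+\beta)}$.

Suppose a posterior is within $\delta'$ of some $\mathcal N(m,\Sigma)$ in Kolmogorov distance. The difference of two draws from it is then within $2\delta'$ of $\mathcal N(0,2\Sigma)$. Since $\int|h'|=2$, we obtain
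$$\big|\mathbb E[(h(D)-h_0)\mathbf 1\{J=1\}]\big|\le\mathbb E\big|\mathbb E[h(D)\mid X]-h_0\big|\le4\delta(1).\tag{15}$$

We evaluate the left side under $p$, at a cost of $C\zeta$. Under $p$, the pair $(j,u_1-u_2)$ has signed density $\frac12\sqrt{1+\beta}\,g_j(w)e^{-\beta w^2/4}$. For $q>0$, let $T_q\sim\mathcal N(0,q/(2+2q))$. Parseval's identity and Equation 12 give
$$\int g_1(w)e^{-qw^2/4}\,dw=\frac{1+\mathbb EF(T_q)}{\sqrt{1+q}}.$$
By Lemma 3(3),
$$\mathbb EF(T_q)=\frac{\kappa\gamma_n\,q}{96n(1+q)}+O(n^{-3}).$$
Therefore
$$
\begin{aligned}
\mathbb E[(h(D)-h_0)\mathbf 1\{J=1\}]&=\frac{h_0}2\big(\mathbb EF(T_{\beta+1})-\mathbb EF(T_\beta)\big)+O(\zeta)\\
&=\frac{h_0\kappa\gamma_n}{192\,n(1+\beta)(2+\beta)}+O(n^{-3}).
\end{aligned}
$$
Since $\gamma_n\ge1/(2e)$, Equation 15 gives $\delta(1)\ge c/n$ for large $n$.

Finally, choose the smallest $n$ for which the right side of Equation 14 is at most $\varepsilon$. As $\varepsilon\to0$, this $n$ tends to infinity and is $O(\log\log(1/\varepsilon))$. $\square$

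## A.4 Theorem 4

*Proof.* Fix $v$ with $v^{\mathrm T}\Sigma v=1$. Put $\psi(t)=\mathbb E_a[e^{itv^{\mathrm T}U}\mid X]$ and $\psi_*(t)=e^{itv^{\mathrm T}r-t^2/2}$. Expanding the square gives
$$\mathbb E_a|\psi(t)-\psi_*(t)|^2=\mathbb E_a\cos\big(tv^{\mathrm T}(U-H)\big)-2e^{-t^2/2}\,\mathbb E_a\cos\big(tv^{\mathrm T}(U-r)\big)+e^{-t^2}.$$
This vanishes for $a=0$. By Lemma 1, it is at most $2\varepsilon_H(a)+4\varepsilon_r(a)\le4\eta^2$ in group $a$.

Next, compare both functions with $e^{itv^{\mathrm T}r}$. The expected posterior variance of $v^{\mathrm T}U$ is at most $s^2$, and $s\ge1$, so
$$\mathbb E_a|\psi(t)-\psi_*(t)|\le\min\{2\eta,\ s^2t^2\}.$$
Apply Equation 3 conditionally on $X$ with $T=1/\eta$, and split the integral at $|t|=\sqrt\eta/s$. The expected Kolmogorov distance is at most
$$\frac2\pi\Big(\frac\eta2+2\eta\log\frac{s}{\eta^{3/2}}\Big)+4\eta\le C\eta\log(s/\eta).\qquad\square$$

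# B Lemmas for Proofs

**Lemma 1.** Under Assumption 1, $\varepsilon_Z(a)$ is the total variation distance between the laws of $(U,Z)$ in groups $a$ and $0$. The representation $Z$ is CF if and only if $\varepsilon_Z(a)=0$ for every $a$. Moreover, Equation 2 holds.

*Proof.* The first claim holds because $U$ has the same law in both groups. Given $(X,A)$, the variables $U$ and $H$ are independent draws from the posterior. So $(U,H)$ and $(U_1,U_2)$ have the same law in each group, which proves Equation 2.

If all gaps vanish, the kernels $K^Z_a$ agree outside a set of prior probability zero. Almost every posterior gives this set probability zero, so Equation 1 holds.

Conversely, use Equation 1 with $a=0$. The posteriors of group $0$ are $\mathcal N(r,\Sigma)$, and $r$ has a positive density because $\Sigma_u-\Sigma\succ0$. For any Borel set $E$, the bounded function $K^Z_{\check a}(\cdot,E)-K^Z_0(\cdot,E)$ therefore has zero convolution with a Gaussian density. By completeness of the Gaussian location family, it vanishes almost everywhere. Letting $E$ range over a countable generating algebra gives $\varepsilon_Z(\check a)=0$. $\square$

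**Lemma 2.** Let $R>1$, and let $f$ be subharmonic near the disc $|z|\le R$. Suppose that $f(x)\le0$ and $f(x+iy)\le x^2$ in this disc, where $x,y$ are real. Then
$$f(z)\le\frac{36|z|^2}{\log R}\qquad(|z|\le\sqrt R).$$

*Proof.* We first prove a halving step. Let $0<\tau\le1$ and $0<\rho\le R$, and suppose $f(z)\le\tau|z|^2$ for $|z|\le\rho$. We claim that
$$f(z)\le\tfrac\tau2|z|^2\qquad(|z|\le8^{-4/\tau}\rho).\tag{16}$$
The hypotheses are invariant under reflection in either axis, so it suffices to treat the first quadrant. Put $\eta=\tau/4$, $\alpha=\pi/2-\eta$ and $p=\pi/\alpha\ge2+\eta$. If $\alpha\le\arg z\le\pi/2$, then $f(z)\le|z|^2\sin^2\eta\le\eta|z|^2$.

On the sector $\{0<\arg z<\alpha,\ |z|<\rho\}$, consider the subharmonic function $f(x+iy)-xy\tan\eta$. It is at most $0$ on both straight sides, because $x=y\tan\eta$ on the upper one. It is at most $\tau\rho^2$ on the arc.

The map $w=(z/\rho)^p$ sends the sector to the upper half of the unit disc. There the harmonic measure of the semicircle is
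$$\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi\arctan|w|\le2|w|.$$
The maximum principle gives
$$f(z)\le xy\tan\eta+2\tau\rho^2(|z|/\rho)^p\le\big(\eta+2\tau(|z|/\rho)^\eta\big)|z|^2 .$$
This proves Equation 16.

Start from $\tau=1$ and $\rho=R$. After $k$ steps, $f(z)\le2^{-k}|z|^2$ on the disc of radius
$$R\cdot8^{-4(2^k-1)}\ge R\,e^{-9\cdot2^k}.$$
If $\log R\le36$, the lemma is immediate. Otherwise, take the largest $k$ with $2^k\le(\log R)/18$. The radius is then at least $\sqrt R$, and $2^{-k}\le36/\log R$. $\square$

**Lemma 3.** For an integer $n\ge2$, define the entire function
$$G(w)=\int_0^\infty\sin(\lambda w)\,e^{-\lambda^n}\,d\lambda .$$
The following hold with constants independent of $n$.

1. $|G|\le3$ on $\mathbb R$. If $z=x+iy$ and $|y|\le2^{n/2}$, then $|G(z^2/(48n))|\le3e^{x^2/4}$.
2. For real $w$, $|G(w)|+|G'(w)|\le C/(1+|w|)$.
3. For real $w$, $|G(w)-\gamma_nw|\le C|w|^3$, where $\gamma_n=\int_0^\infty\lambda e^{-\lambda^n}d\lambda\ge1/(2e)$.

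*Proof.* Suppose $|\operatorname{Im}w|\le|\operatorname{Re}w|/n$. Then $e^{i\theta}w$ is real for some $|\theta|\le1/n$. Rotate the contour to the ray $\arg\lambda=\theta$. This is allowed because $\operatorname{Re}\lambda^n\ge|\lambda|^n/2$ between the two rays. On the new ray $|\sin(\lambda w)|\le1$, so
$$|G(w)|\le\int_0^\infty e^{-t^n/2}\,dt\le3.\tag{17}$$

Next suppose $|\operatorname{Im}w|\le2^{n-2}$. For $\lambda\ge2$ we have $\lambda|\operatorname{Im}w|\le\lambda^n/2$. Splitting the original integral at $2$ gives
$$|G(w)|\le2e^{2|\operatorname{Im}w|}+\int_2^\infty e^{-\lambda^n/2}\,d\lambda\le3e^{2|\operatorname{Im}w|}.\tag{18}$$

Now take $w=z^2/(48n)$ with $|y|\le2^{n/2}$. If Equation 17 does not apply, then $|x^2-y^2|<2n|xy|$. This implies $\max(|x|,|y|)\le3n\min(|x|,|y|)$, and hence
$$|\operatorname{Im}w|=\frac{|xy|}{24n}\le\frac{\min(x^2,y^2)}8\le2^{n-3}.$$
Equation 18 then gives $|G(w)|\le3e^{x^2/4}$. This proves 1.

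On $[0,\infty)$, the functions $e^{-\lambda^n}$ and $\lambda e^{-\lambda^n}$ have supremum, integral and total variation bounded uniformly in $n$. One integration by parts gives 2.

For 3, use $|\sin t-t|\le|t|^3/6$, the uniform bound on $\int_0^\infty\lambda^3e^{-\lambda^n}d\lambda$, and $\gamma_n\ge e^{-1}\int_0^1\lambda\,d\lambda$. $\square$

# C Related Work

Kusner et al. (2017) proposed predicting from abducted exogenous variables, and Zuo et al. (2023) added a symmetric function of the counterfactual features. The closest work is [S], which gives sufficient conditions under which these representations satisfy SP and IF. Our results give a necessary condition for the recomputed draw to be CF, together with its sharp approximate form.

Anthis & Veitch (2023) connect CF to group fairness through the causal graph. Zhou et al. (2024) find the optimal CF predictor when the map from exogenous variables to features is invertible. Generali Lince et al. (2026) show that CF with redrawn noise is parity conditional on the latent variable, assuming that this variable is a function of the observations. Lemma 1 is the analogue for our setting, where the posterior of group $0$ is not a point mass. The exchange of the true $U$ with a posterior draw in Equation 2 is known as the Nishimori identity (see Barbier, 2019).

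The first step in the proof of Theorem 1 uses the known fact, derived from Hardy's theorem, that a Gaussian is extremal among nonnegative positive definite functions (see Jaming et al., 2009). Truncating before passing to entire characteristic functions follows Sapogov (1951). Lemma 2 is a finite-radius, iterated form of the Phragmén–Lindelöf argument behind Hardy's theorem. Step 1 of Appendix A.3 is the standard Wiener–Hopf factorization.
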